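\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sech}{sech}

\title{Chaotic Itinerancy and Power--Law Residence Times in a Scaling Limit\\ of a Network with Time--Dependent Connections and Silent Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hebbian network of Marro, Torres and Cortes, in which (\textit{a}) connections are multiplied by a factor $\Phi$ with a probability that grows with the order in the system, and (\textit{b}) a fraction $\rho$ of the nodes is updated at each step. Simulations suggest that it wanders among its memories with power--law statistics. We prove this in a scaling limit, for any fixed number $M\ge2$ of random patterns in an infinite network. Fix an inverse temperature above $3\sqrt3/2$, let $\Phi\to-\infty$ with $\rho$ within $O(1/|\Phi|)$ of an explicit value, and start from a weak overlap of random size. Then (\textit{i}) the direction of the overlap vector, which is governed by a deterministic map, converges on the time scale $|\Phi|^{1/2}$ to an explicit Markov jump process. For a whole half--line of values of the rescaled $\rho$, and generic initial directions, this process (\textit{ii}) stays near a pattern longer than $s$ with probability $\sim Cs^{-1/2}$, and (\textit{iii}) almost surely keeps returning to every pattern, each in turn taking up nearly all the elapsed time. For fixed $-3\le\Phi<0$ and $\rho<1$, we also show that (\textit{iv}) $\rho=1/(1+\sqrt{1-\Phi})$ is the low--temperature threshold for the existence of orbits that visit the retrieval states in any prescribed order.
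\end{abstract}

\section{Introduction and motivation}

An associative memory is usually designed to settle on one of its stored patterns. \textit{Chaotic itinerancy} is the proposal that a network may instead use its own instability to move from one memory to the next, resting for a long and irregular time near each \cite{KT}. Marro, Torres and Cortes \cite{MTC} obtained such behavior from a small modification of the Hopfield model: the connections weaken, or change sign, when the activity is ordered, and some nodes keep silent at each step (see also \cite{hop,TMCW}). Their simulations raise two questions.

\medskip\noindent(\textit{a}) \textit{Does the network explore all its memories?} The analysis in \cite{MTC} concerns one pattern, where the overlap obeys a one--dimensional map. Switching among several patterns was observed with a few thousand nodes, so that it might be due to finite--size noise. The activity might also end up confined to some of the patterns, or to a spurious mixture of them.

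\medskip\noindent(\textit{b}) \textit{Where do the power laws come from?} Power--law residence times are reported in \cite{MTC}, and are connected there with the idea of a critical condition in the brain. A later numerical study measured an exponent near $1.4$ for a related distribution \cite{dFTM}. To our knowledge, no such law has been derived from the model.

\medskip
The evidence for chaotic itinerancy in general remains mostly numerical; see the recent account in \cite{JP}. There are systems built to display it \cite{Sauer,Nam}. The exponent $3/2$ is familiar from on--off intermittency \cite{HPH}, for which rigorous results concern interval maps driven by an autonomous random or chaotic signal, with a transverse Lyapunov exponent set equal to zero \cite{BM,GH,HR}. A stochastic model with intermittency over a range of parameters is given in \cite{Bertin}. In the network, the chaotic signal depends on the variables it drives, its map has a critical point, and many patterns and mixtures compete.

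We answer both questions in the limit of strongly negative $\Phi$, near the crisis \cite{GORY} at which the oscillation of the overlap first reaches zero. The size of the overlap vector then moves chaotically, while its direction changes only on the rare occasions when the vector almost vanishes. We derive the resulting jump process from the deterministic dynamics. Its transverse exponents vanish identically on a half--line of the rescaled parameter, and we prove that this produces both complete exploration and a power law. The derivation is a holomorphic variant of the method of standard pairs \cite{DSL}. Finite--state jump limits for metastable expanding maps were obtained in \cite{DW}.

\section{Definition of the model}

There are $N$ nodes $s_i=\pm1$ and $M\ge2$ patterns $\xi^\mu$ with independent fair entries $\pm1$. The overlaps are $m^\mu=N^{-1}\sum_i\xi_i^\mu s_i$, and the effective fields of \cite{MTC} are
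\[
h_i=\Big[1-\frac{(1-\Phi)|m|^2}{1+M/N}\Big]\frac1N\sum_{j\ne i}\sum_\mu\xi_i^\mu\xi_j^\mu s_j .
\]
At each step, $\lfloor\rho N\rfloor$ nodes chosen at random are redrawn independently with means $\tanh\beta h_i$. Given the configuration, the new overlaps have variance $O(1/N)$. By the law of large numbers, as $N\to\infty$ they follow, over any fixed number of steps, the map
\begin{equation}\label{map}
m_{t+1}=(1-\rho)m_t+\rho\,G\big(\beta[1-(1-\Phi)|m_t|^2]\,m_t\big),\qquad
G(v)=2^{-M}\!\!\sum_{\xi\in\{\pm1\}^M}\!\!\xi\tanh(\xi\cdot v).
\end{equation}
We always take this limit first.

Let $\theta=m/|m|$ be the \textit{direction} of the overlap, defined arbitrarily if $m=0$. We identify $\theta$ with $-\theta$, that is, a pattern with its antipattern. Put
\[
Z_\mu(\theta)=\log\frac{|\theta_\mu|}{\sum_{\nu\ne\mu}|\theta_\nu|}.
\]
When $Z_\mu>0$, the signs of the limiting fields reproduce $\pm\xi^\mu$ without error (unless all fields vanish), however small $|m|$ is. We then say that pattern $\mu$ is \textit{recalled}. A direction is \textit{generic} if the numbers $|\theta_\nu|$ are distinct and nonzero.

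\section{Description of main results}

Let $a_*=3\sqrt3/2$. Fix $\beta>a_*$ and $\lambda\in\R$, and set
\begin{equation}\label{par}
\rho_*=\frac{a_*-1}{\beta-1},\qquad
b=\Big(\frac{\sqrt3}{1-\rho_*}-1\Big)^3,\qquad
\eps=\frac{\sqrt3}{\beta(1-\Phi)}\Big(\frac{1-\rho_*}{\rho_*}\Big)^3 .
\end{equation}
We let $\Phi\to-\infty$, so that $\eps\to0$, with
\begin{equation}\label{window}
\rho=\rho_*+\frac{\eps}{2(\beta-1)}\Big(\lambda+\frac32(1+b)\Big).
\end{equation}
Thus $\lambda$ is the rescaled fraction of active nodes. Write $a=1-\rho+\rho\beta$, and rescale the overlap as $x=(\rho\beta(1-\Phi)/a)^{1/2}\,m$.

The limit process is built from the maps
\begin{equation}\label{jump}
T_u\theta=\frac{V(u,\theta)}{|V(u,\theta)|},\qquad
V(u,\theta)=(u^2-\Lambda(\theta))\,\theta-\theta^3,\qquad
\Lambda(\theta)=\lambda+bQ(\theta),
\end{equation}
where $Q(\theta)=\sum_\nu\theta_\nu^4$ and the cube is taken coordinatewise. Take a Poisson point process on $(0,\infty)\times\R$ with intensity $ds\,du$. At each of its points $(s,u)$, let $\vartheta_s=T_u\vartheta_{s-}$.

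This is well defined. For $|u|$ larger than a constant $u_0$, the map $T_u$ is within $C/u^2$ of the identity in $C^1$, and $\sum u^{-2}$ over these points is finite on bounded time intervals. The other points are locally finite in time. At these, $V\ne0$ almost surely, because $V(\cdot,\theta)$ has at most two real zeros. The compositions restricted to $|u|\le U$ therefore converge as $U\to\infty$. The limit is a strong Markov process with generator $\mathcal L\phi(\theta)=\int_\R[\phi(T_u\theta)-\phi(\theta)]\,du$.

\begin{theorem}[Scaling limit]\label{T1}
Fix $M\ge2$, $\beta>a_*$ and $\lambda\in\R$, and let $\Phi\to-\infty$ along \eqref{window}. Start \eqref{map} from $x_0=y_0\theta_0$, where $\theta_0$ is a fixed unit vector and $y_0$ has a fixed probability density on $(0,1)$. There is an absolute constant $k_0>0$ such that the directions $\theta_{\lfloor s/(k_0\sqrt\eps)\rfloor}$, $s\ge0$, converge in law, in the Skorokhod topology, to $\vartheta_s$ started at $\theta_0$.
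\end{theorem}

\begin{theorem}[Critical itinerancy]\label{T2}
Let $\lambda\ge-b/M$ and let $\vartheta_0$ be generic. Fix $z>0$ and put $U_\mu=\{Z_\mu>z\}$.
\begin{enumerate}
\item[(a)] If $\vartheta_0\in U_\mu$, the exit time $\tau$ from $U_\mu$ satisfies
\[
\Prob(\tau>s)\sim\frac{H(\vartheta_0)}{\sigma}\sqrt{\frac2{\pi s}}\quad(s\to\infty),\qquad
\sigma^2=2\pi^2\big(\sqrt{\lambda+b+1}-\sqrt{\lambda+b}\big),
\]
where $H>0$ and $H-Z_\mu$ is bounded.
\item[(b)] Almost surely, for every pattern $\mu$,
\[
\limsup_{s\to\infty}\frac1s\int_0^s\one\{\vartheta_t\in U_\mu\}\,dt=1 .
\]
\item[(c)] Let $\Sigma$ be the finite set of directions whose nonzero coordinates have equal moduli. For each neighborhood of $\Sigma$, the expected time spent outside it up to time $s$ is $O(\sqrt s)$.
\end{enumerate}
\end{theorem}

Part (a) is the $3/2$ law for residence times, in integrated form. By (b), no pattern is ever lost, no mixture traps the activity, and time averages do not converge. By (c), the ``attractor ruins'' are among the patterns and their symmetric mixtures, known from the equilibrium theory \cite{AGS}.

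The two theorems combine into a statement about the stochastic network. Under their hypotheses, for every $\delta>0$ there is $S$ with the following property. If $-\Phi$ and then $N$ are large enough, then with probability at least $1-\delta$ each pattern has, at some time before $S/\sqrt\eps$, been recalled during more than a fraction $1-\delta$ of the past. This follows because the time spent in an open set is a lower semicontinuous function of the path.

The last result concerns moderate $\Phi$ and low temperature, as in most of the simulations. It gives the existence of itinerant orbits, and says nothing about their probability. For $\beta>1$ and $\Phi<0$, let $m_*$ be the unique positive solution of $m=\tanh(\beta m[1-(1-\Phi)m^2])$. The \textit{retrieval states} are the fixed points $m_*e_\mu$, where $e_\mu$ is the $\mu$th unit vector.

\begin{theorem}[Low--temperature threshold]\label{T3}
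Fix $M\ge2$, $\Phi<0$ and $0<\rho<1$, and let $\rho_0=1/(1+\sqrt{1-\Phi})$. For all sufficiently large $\beta$:
\begin{enumerate}
\item[(a)] If $\rho>\rho_0$, then for any infinite sequences of patterns $\mu_k$, integers $n_k$ and distances $\delta_k>0$, some orbit of \eqref{map} spends, for $k=1,2,\dots$ in turn, $n_k$ consecutive steps within $\delta_k$ of $m_*e_{\mu_k}$.
\item[(b)] If $\rho<\rho_0$ and $\Phi\ge-3$, every orbit that comes close enough to $m_*e_\mu$ recalls pattern $\mu$ forever.
\end{enumerate}
\end{theorem}

\section{Derivation of the jump process}

We prove Theorem \ref{T1}. Constants $C$ may depend on $M$, $\beta$ and $\lambda$.

\subsection{The fast motion}

Let $F$ be the map \eqref{map} in the variable $x$. From $G(v)=v-(v\cdot v)v+\frac23v^3+O(|v|^5)$ we get, for $\theta\cdot\theta=1$,
\begin{equation}\label{exp}
F(y\theta)=y\Big[a(1-y^2)\theta+\eps B(y)y^2\big(\theta^3-\tfrac32\theta\big)+O(\eps^2)\Big],\qquad
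B(y)=\Big(\frac{a_*(1-y^2)}{1-\rho_*}-1\Big)^3 .
\end{equation}
We extend $F$ holomorphically by reading $|x|^2$ as $x\cdot x$. Then \eqref{exp} holds uniformly for bounded complex $y$ and $\theta$. Put $f(y)=a_*y(1-y^2)$. When $\eps/|1-y^2|$ is small, $F(y\theta)=y'\theta'$ with $\theta'\cdot\theta'=1$ and
\begin{equation}\label{polar}
y'=f(y)\Big(1+O\Big(\frac\eps{|1-y^2|}\Big)\Big),\qquad
\theta'=\theta+O\Big(\frac\eps{|1-y^2|}\Big).
\end{equation}
Both are holomorphic, and real for real arguments.

The map $f$ is unimodal on $[0,1]$, and its critical point $c=1/\sqrt3$ has orbit $c\mapsto1\mapsto0$. Put $\omega=(\eps/9a_*)^{1/2}$ and take $y=c+\omega u$, with $u$ bounded. We have $f''(c)=-9$, $2a_*c^3=1$, $B(c)=b$ and $2(a-a_*)=\eps(\lambda+\frac32(1+b))$. So \eqref{exp} gives $2a_*(1-y')=\eps\,[u^2-\Lambda(\theta)-\frac32+O(\omega)]$. Since $B(1)=-1$, a second step gives
\begin{equation}\label{two}
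F^2\big((c+\omega u)\theta\big)=\eps\,[V(u,\theta)+O(\omega)].
\end{equation}
This is the source of the jumps. We must show that the passages near $c$ become a Poisson process, although the direction feeds back on $y$.

Let $y_*>c$ be the positive fixed point of $f$, and let $J=\{y\in(0,1):f(y)>y_*\}$. Let $f_-$ and $f_+$ be the restrictions of $f$ to $[0,c]$ and $[c,1]$. The first--return map to $J$ has inverse branches
\[
\psi_n^\pm=f_\pm^{-1}\circ f_+^{-1}\circ f_-^{-(n-2)},\qquad n\ge2 .
\]
The intervals $\psi_n^\pm(J)$ partition $J$ up to a countable set, and all but countably many points of $(0,1)$ visit $J$ infinitely often.

Write $D(I)$ for the open disc whose diameter is the interval $I$, and let $D_1=D((0,1))$. The critical values of $f$ are $\pm1$, so $f_\pm^{-1}$ extend univalently to $(\mathbb C\setminus\R)\cup(0,1)$, and they send nonreal points to nonreal points. By the Schwarz lemma for slit planes \cite[Ch.~VI]{dMvS}, such a map $\psi$ sends $D(I)$ into $D(\psi(I))$. Hence every $\psi_n^\pm$ maps $D_1$ into $D_0=D(\{y\in(0,1):f(y)>c\})$. Fix discs centered on $\R$ with
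\[
\bar J\subset D_0\Subset D\Subset D'\Subset D_1 .
\]
Linearization at the repelling point $0$ gives $|f_-^{-j}|\asymp a_*^{-j}$ on compact subsets of $D_1$. Using $f'(1)\ne0$, $f''(c)\neq0$ and Cauchy's estimate, we get on $D'$
\begin{equation}\label{size}
|1-f\circ\psi_n^\pm|\asymp a_*^{-n},\qquad|\psi_n^\pm-c|\asymp a_*^{-n/2},\qquad|(\psi_n^\pm)'|\le Ca_*^{-n/2}.
\end{equation}

We also need to follow orbits as they leave the origin. Let $\bar y_0,\dots,\bar y_j$ be a complex orbit of $f$ with $0<|\bar y_i|\le\min(c,Ca_*^{i-j})$ for $i<j$. Write the radii of a nearby orbit of $F$ as $\bar y_ie^{\delta_i}$. By \eqref{polar}, $|\delta_{i+1}|\le(1+C|\bar y_i|^2)|\delta_i|+C\eps$ as long as $\delta_i$ is small. Since $\sum|\bar y_i|^2\le C$, it follows that, if $|\delta_0|+j\eps$ is small,
\begin{equation}\label{climb}
|\delta_j|\le C(|\delta_0|+j\eps),\quad\text{and the direction moves by at most }Cj\eps .
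\end{equation}

\subsection{Curves and their branches}

A \textit{curve} is a pair $(y(\zeta),\theta(\zeta))$ of holomorphic functions of one variable, real for real $\zeta$, with $\theta\cdot\theta=1$. It is \textit{standard} if it has the form $(\zeta,\Theta(\zeta))$, $\zeta\in D$, with $\diam\Theta(D)\le1$. A \textit{branch} of a curve, with \textit{time} $n$, is a univalent map $\psi$ from $D$ into the domain of the curve, real on the reals, such that
\[
F^n\big(y(\psi(\zeta))\,\theta(\psi(\zeta))\big)=\zeta\,\widetilde\Theta(\zeta)
\]
for a standard curve $\widetilde\Theta$, which we call its \textit{image}.

\begin{lemma}\label{L1}
Let $K$ be a finite union of compact intervals. Suppose that, as $\eps\to0$, some curves converge uniformly on a complex neighborhood of $K$ to a curve $(y,\theta)$ with $y(K)\subset(0,1)$ and $y'\ne0$ on $K$. Fix $\eta>0$. For small $\eps$ they have branches, bounded in number and in time, with
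\[
\diam\psi(D)\le\eta,\qquad\Big\|\one_K-\sum_\psi\one_{\psi(J)}\Big\|_1\le\eta,
\]
along which the direction moves by $O(\eps)$.
\end{lemma}

\begin{proof}
Each $\psi_n^\pm$ maps $D_1$ into $D_0$, so it contracts the hyperbolic metric of $D_1$ by a uniform factor. For almost every $\zeta\in K$, the $f$--orbit of $y(\zeta)$ visits $J$ infinitely often. Pull $\overline{D'}$ back along this orbit from the successive visits, and then by the local inverse of $y$. This gives univalent maps $\hat\psi$ with $\zeta\in\hat\psi(J)$, whose images shrink to $\zeta$. By Vitali's covering lemma, finitely many disjoint intervals $\hat\psi(J)\subset K$ cover $K$ up to length $\eta/2$. We may require that $\diam\hat\psi(D')\le\eta$ and $\diam\theta(\hat\psi(D'))\le\frac12$.

Each selected pullback involves finitely many compact subsets of $D_1$, on which the errors in \eqref{polar} are $O(\eps)$. The final radius of the true orbit, as a function on $D'$, therefore converges uniformly to the identity. By Rouch\'e's theorem it has a real univalent inverse $\chi:D\to D'$, which tends to the identity. Take $\psi=\hat\psi\circ\chi$.
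\end{proof}

Given $R$, call $n\geq2$ \textit{regular} if $\eps a_*^n\le R^{-2}$. The intervals $\psi_n^\pm(J)$ with regular $n$ leave uncovered an interval $J_c$ around $c$. By \eqref{size}, it extends a distance $\asymp R\omega$ on each side of $c$.

\begin{lemma}\label{L2}
For all large $R$ and all $\eps\le\eps_0(R)$, every standard curve has a finite family of branches of the following two kinds, with $C$ independent of $R$.
\begin{enumerate}
\item[(i)] \emph{Regular branches.} For each regular $n$ and each sign there is a branch $\psi_n^\pm\circ\chi$ of time $n$, with $|\chi-\mathrm{id}|\le C\eps a_*^n$ on $D$. Along it the direction moves by at most $C\eps a_*^n$.
\item[(ii)] \emph{Critical branches.} These have time at most $2\log(1/\eps)$ and $\diam\psi(D)\le\omega/R$, and together they satisfy $\|\one_{J_c}-\sum\one_{\psi(J)}\|_1\le\omega/R$. Suppose a real orbit starts in one of them, with radius $c+\omega u$ and direction $\theta$. Its direction is within $R^{-2}$ of $\theta$ after one step, and within $R^{-2}$ of $T_u\theta$ from the second step until the time of the branch.
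\end{enumerate}
The whole family satisfies $\psi(D)\subset D_0$ and
\begin{equation}\label{tile}
\Big\|\one_J-\sum_\psi\one_{\psi(J)}\Big\|_1\le C\omega/R .
\end{equation}
\end{lemma}

\begin{proof}
(i) Start on the curve at radius $y_0=\psi_n^\pm(\zeta)$, with $\zeta\in D'$. By \eqref{polar} and \eqref{size}, $y_1=f(y_0)+O(\eps)$ and $y_2=f^2(y_0)(1+O(\eps a_*^n))$. By \eqref{climb}, $y_n=\zeta+O(\eps a_*^n)$, and the direction moves by $O(\eps a_*^n)$ in all. For large $R$, Rouch\'e's theorem gives the inverse $\chi:D\to D'$ of $\zeta\mapsto y_n$. The Schwarz--Pick lemma, applied to $\Theta-\Theta(\zeta_1)$ for $\zeta_1\in D_0$, gives $\diam\Theta(D_0)\le\varkappa$, where $\varkappa<1$ depends only on $D_0$ and $D$. The directions on the image curve thus have diameter at most $\varkappa+CR^{-2}\le1$, so that curve is standard.

(ii) Fix $R$, and suppose the claim fails for a sequence of standard curves with $\eps\to0$. Choose integers $j=j(\eps)$ and a subsequence along which $\Theta(c)\to\theta$, the intervals $(J_c-c)/\omega$ converge, and $\eps a_*^j\to t_0>0$. We can make $t_0$ as small as we wish, depending on $R$. For the real unit vector $\theta$, put
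\[
v(u)^2=V(u,\theta)\cdot V(u,\theta)=(u^2-\Lambda-Q)^2+\Big(\sum_\nu\theta_\nu^6-Q^2\Big).
\]
The last bracket is nonnegative. So $v>0$ and $v'\ne0$ for real $u$, except possibly where $u=0$ or $u^2=\Lambda+Q$. Remove neighborhoods of these points, of total length $1/(4R)$, from the limiting interval, and call the rest $K$.

By \eqref{two}, on a complex neighborhood of $K$ the second iterate of the curve has radius $\eps(v+o(1))$ and direction $V/v+o(1)$. By linearization at $0$, the maps $w\mapsto f^j(a_*^{-j}w)$ converge near $0$ to a real univalent map $\mathcal K$ with $\mathcal K(0)=0$ and $\mathcal K'(0)=1$. By \eqref{climb}, the iterate of order $j+2$, as a function of $u$, converges to the curve $(\mathcal K(t_0v),V/v)$, and the direction moves by $O(j\eps)$ during the last $j$ steps. Apply Lemma \ref{L1} to these curves with $\eta=1/(4R)$, and compose its branches with $u\mapsto c+\omega u$. For small $\eps$ this gives a family with all the properties in (ii), a contradiction.

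Finally, by (i) and \eqref{size}, the endpoints of a regular interval $\psi(J)$ differ from those of $\psi_n^\pm(J)$ by at most $C\eps a_*^{n/2}$. The sum over regular $n$ is at most $C\omega/R$. This proves \eqref{tile}.
\end{proof}

\subsection{Statistics of the passages}

Let $R\to\infty$ so slowly that Lemma \ref{L2} applies and $R\le\log(1/\eps)$. By approximation in $L^1$, we may take $y_0$ uniform on a compact subinterval of $(0,1)$. Apply Lemma \ref{L1} to the curve $(\zeta,\theta_0)$. Up to an arbitrarily small error in total variation, the law of $y_0$ is a mixture of uniform laws on intervals $\Psi_0(J)$, where $\Psi_0$ is a branch of bounded time. It suffices to treat one such law.

\textit{A random sequence of branches.} Suppose the branch $\Psi_k$ of the initial curve has been chosen, with time $t_k$. By Koebe's distortion theorem, the functions $\gamma_k=|\Psi_k'|/|\Psi_k(J)|$ are bounded above and below, and Lipschitz, on $D_0\cap\R$, with absolute constants. Choose $\psi$ from the family that Lemma \ref{L2} gives for the image of $\Psi_k$, with probability proportional to $\int_{\psi(J)}\gamma_k$. Put $\Psi_{k+1}=\Psi_k\circ\psi$. Let $\mathcal F_k$ be generated by the first $k$ choices.

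By \eqref{tile}, the normalizing constant is $1+O(\omega/R)$. For the same reason, given $\mathcal F_k$, the law of a uniform point of the random interval $\Psi_{k+1}(J)$ is within $C\omega/R$, in total variation, of the uniform law on $\Psi_k(J)$. Fix $S$, stop at $k_1=\lceil S/\omega\rceil$, and draw $y_0$ uniformly from $\Psi_{k_1}(J)$. This changes the law of the entire orbit by $O(S/R)=o(1)$, so we may work with this law. At each time $t_k$, $k<k_1$, the orbit lies on the image of $\Psi_k$, inside the next branch chosen.

\textit{Averaging.} Let $\mathcal P\gamma=\sum_{n,\pm}(\gamma\circ\psi_n^\pm)\,|(\psi_n^\pm)'|$ be the transfer operator of the first--return map of $f$. That map has full branches and bounded distortion, and is uniformly expanding in the hyperbolic metric. For such a map there is a positive continuous density $\bar\gamma$ such that $\mathcal P^j\gamma\to\bar\gamma$ in $C(\bar J)$, uniformly over probability densities with bounded Lipschitz constant \cite[Ch.~4]{Aar}. In our sequence,
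\[
\E[\gamma_{k+1}\mid\mathcal F_k]=(1+o(1))\sum_\psi(\gamma_k\circ\psi)\,|\psi'|=\mathcal P\gamma_k+o(1)
\]
uniformly on $\bar J$. Indeed, the regular branches of any fixed time converge to $\psi_n^\pm$, those of time above $n$ contribute $O(a_*^{-n/2})$, and the critical ones contribute $O(R\omega)$ by Koebe's theorem. Hence $\E[\gamma_{k+j}\mid\mathcal F_k]=\mathcal P^j\gamma_k+o(1)$ for each fixed $j$. Expanding the second moment, and letting $j\to\infty$ after $\eps\to0$, we obtain
\begin{equation}\label{lln}
\omega\sum_{k<s/\omega}\ell(\gamma_k)\longrightarrow s\,\ell(\bar\gamma)\quad\text{in probability}
\end{equation}
for every bounded linear functional $\ell$ on $C(\bar J)$.

Let $n(y)$ be the return time of $f$ to $J$, and put $\bar n=\int_Jn\bar\gamma$. By Lemma \ref{L2} and \eqref{size}, the increment $t_{k+1}-t_k$ has conditional mean $\int_Jn\gamma_k+o(1)$ and bounded second moment. By \eqref{lln} and monotonicity,
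\begin{equation}\label{clock}
\omega\,t_{\lfloor s/\omega\rfloor}\to\bar ns\quad\text{in probability, uniformly on }[0,S].
\end{equation}

\textit{The Poisson limit.} If the branch $\psi$ chosen at stage $k$ is critical, write the radius at time $t_k$ as $c+\omega u_k$. Then $u_k$ is within $1/R$ of $\hat u_k=(\psi(c)-c)/\omega$, which is $\mathcal F_{k+1}$--measurable. Take $\phi\ge0$ continuous, with compact support in $[0,S]\times\R$. Put $\phi_k=\phi(\omega k,\hat u_k)$ at critical stages and $\phi_k=0$ at the others. Lemma \ref{L2}(ii) gives, uniformly,
\[
\E[e^{-\phi_k}\mid\mathcal F_k]=1-\omega\gamma_k(c)\int(1-e^{-\phi(\omega k,u)})\,du+o(\omega).
\]
The product of these conditional expectations is bounded below. By \eqref{lln} it converges in probability to $\exp(-\bar\gamma(c)\iint(1-e^{-\phi}))$. The ratio of $\prod_k e^{-\phi_k}$ to this product has mean one, so $\E\prod_k e^{-\phi_k}$ has the same limit. Thus the points $(\omega k,u_k)$ converge to a Poisson process of intensity $\bar\gamma(c)$.

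\textit{The direction.} By Lemma \ref{L2}, stage $k$ applies the identity or $T_{u_k}$ to the direction, up to an error of mean at most
\[
C\sum_{n\text{ regular}}a_*^{-n/2}\,\eps a_*^n+CR\omega\cdot R^{-2}\le C\omega/R .
\]
So the sum of all the errors tends to zero in mean. Also $\E\sum_k u_k^{-2}\one\{|u_k|>U\}\le CS/U$ for large $U$. The maps with $|u|\ge u_0$ have Lipschitz constants $1+C/u^2$, whose product is tight. Between consecutive points with $|u|<u_0$, we may therefore discard the errors and the points with $|u|>U$, at a cost that vanishes in probability as $\eps\to0$ and then $U\to\infty$. Only finitely many maps remain, and they converge. At each point with $|u|<u_0$, the map $(u,\theta)\mapsto T_u\theta$ is almost surely continuous at $(u,\vartheta_{s-})$.

Realize the convergence of the point processes almost surely, and go through the finitely many points with $|u|<u_0$ in order. This shows that the directions at the times $t_{\lfloor s/\omega\rfloor}$ converge in law to $\vartheta_{\bar\gamma(c)s}$. Within a stage the direction makes at most one jump, up to the same errors. With \eqref{clock}, this proves Theorem \ref{T1}, with $k_0=\bar\gamma(c)/(\bar n\sqrt{9a_*})$. \qed

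\section{Residence times and itinerancy}

We prove Theorem \ref{T2}. Since $Q\ge1/M$, its hypothesis says that $\Lambda\ge0$ everywhere.

\subsection{A family of martingales}

For $A\ge0$ let $j_A(u)=\log|1-A/u^2|$. This function is integrable, with Fourier transform $2\pi(1-\cos k\sqrt A)/|k|$. Letting $k\to0$, and using Plancherel's identity, we get
\begin{equation}\label{int}
\int j_A\,du=0,\qquad\int(j_A-j_{A'})^2\,du=2\pi^2\big|\sqrt A-\sqrt{A'}\big| .
\end{equation}
For bounded $A,A'$ we have $|j_A-j_{A'}|\le C|A-A'|/u^2$ at large $u$. So the $L^1$ and $L^2$ norms of $j_A-j_{A'}$ are both at most $C|A-A'|^{1/4}$. If $\bar\jmath$ is the maximum of a bounded number of the $|j_A|$, then
\begin{equation}\label{mom}
\int(\bar\jmath+\bar\jmath^{\,3})\,e^{\bar\jmath/4}\,du\le C .
\end{equation}
We also use the following \textit{independence property}. If the $A_i\ge0$ are distinct and $\sum c_i=0$, then $\sum c_ij_{A_i}=\sum c_i\log|u^2-A_i|$ vanishes almost everywhere only if all $c_i=0$. This holds because the singularities are distinct.

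Lift $\vartheta$ to a vector $X$ with jumps $X\mapsto|X|\,V(u,X/|X|)/u^2$. For $\alpha=e_\nu$ put $d_\alpha=\theta_\nu^2$, and for $\alpha=e_\mu\pm e_\nu$ put $d_\alpha=\theta_\mu^2\mp\theta_\mu\theta_\nu+\theta_\nu^2$. In each case $\alpha\cdot\theta^3=d_\alpha\,\alpha\cdot\theta$, so
\begin{equation}\label{root}
\alpha\cdot V(u,\theta)=(u^2-\Lambda-d_\alpha)\;\alpha\cdot\theta .
\end{equation}
Thus $L_\alpha=\log|\alpha\cdot X|$ has jumps $\ell_\alpha=j_{\Lambda+d_\alpha}(u)$. By \eqref{int}, \textit{every $L_\alpha$ is a martingale}, with variance at most $Cs$. In particular $\vartheta$ stays generic. We write $L_\nu,\ell_\nu$ when $\alpha=e_\nu$. The uses of Dynkin's formula below are justified by \eqref{mom}.

\subsection{Proof of (c)}

The jump of $\log|X|$ is $\frac12\log\sum_\nu\theta_\nu^2e^{2\ell_\nu}$. By \eqref{int}, its drift is
\[
g(\theta)=\int\Big(\tfrac12\log\sum_\nu\theta_\nu^2e^{2\ell_\nu}-\sum_\nu\theta_\nu^2\ell_\nu\Big)du .
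\]
By Jensen's inequality the integrand is nonnegative, and it vanishes almost everywhere only if $\theta\in\Sigma$. By Fatou's lemma $g$ is lower semicontinuous, so it has a positive lower bound outside any neighborhood of $\Sigma$. On the other hand,
\[
\E\int_0^sg(\vartheta_t)\,dt=\E\log\frac{|X_s|}{|X_0|}\le\E\max_\nu\big(L_\nu(s)-L_\nu(0)\big)\le C\sqrt s .
\]
This proves (c).

\subsection{Proof of (a)}

We use exponential martingales and a Tauberian theorem, in the manner of \cite{Nov}. Write $Z=Z_\mu$ and $Z_s=Z(\vartheta_s)$. The jump of $Z$ is
\[
\Delta=\ell_\mu-\log\sum_{\nu\ne\mu}q_\nu e^{\ell_\nu},\qquad q_\nu=|\theta_\nu|\Big/\sum_{\nu'\ne\mu}|\theta_{\nu'}| .
\]
Let $\Delta_*=j_{\lambda+b+1}-j_{\lambda+b}$. Then $\int\Delta_*=0$ and $\int\Delta_*^2=\sigma^2$. On $U_\mu$ the subscripts of the functions $j$ in $\Delta$ and in $\Delta_*$ differ by $O(e^{-2Z})$. Hence $\Delta-\Delta_*$ has $L^1$ and $L^2$ norms $O(e^{-Z/2})$. For $0<r\le r_0=1/16$ put
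\[
\varphi_r(\theta)=\int(e^{-r\Delta}-1)\,du,\qquad\varphi_r^*=\int(e^{-r\Delta_*}-1)\,du .
\]
Then $\mathcal Le^{-rZ}=\varphi_re^{-rZ}$. By \eqref{mom} and the Cauchy--Schwarz inequality,
\begin{equation}\label{phi}
|\varphi_r-\varphi_r^*|\le Cre^{-Z/2}\ \text{ on }U_\mu,\qquad0<\varphi_r^*\sim\tfrac12\sigma^2r^2\ \text{ as }r\to0 .
\end{equation}

We first show that, uniformly over generic starting points in $U_\mu$,
\begin{equation}\label{green}
\E\int_0^\tau e^{-r_0Z_t}\,dt\le C,\qquad\E[e^{-r_0Z_\tau};\tau<\infty]\le C .
\end{equation}
Jensen's inequality gives $\Delta\le Y:=\ell_\mu-\sum q_\nu\ell_\nu$, so $\varphi_{r_0}\ge\int(e^{-r_0Y}-1+r_0Y)\,du$. On $\{Z\ge z\}$ we have $\theta_\mu^2>\theta_\nu^2$ for all $\nu\ne\mu$, so $Y\not\equiv0$ for every probability vector $q$. By lower semicontinuity and compactness, $\varphi_{r_0}\ge c_1>0$ on $U_\mu$. By \eqref{mom}, choose $z_1$ so that $\int_{\{\Delta<-z_1\}}e^{-r_0\Delta}\,du\le c_1/2$ on $U_\mu$. Let $I_s=\E\int_0^{\tau\wedge s}e^{-r_0Z_t}dt$. Dynkin's formula gives $c_1I_s\le\E e^{-r_0Z_{\tau\wedge s}}$. Treating separately an exit jump that lands below $-z_1$, we bound the right side by $e^{r_0z_1}+\frac12c_1I_s$. This proves \eqref{green}.

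Now apply Dynkin's formula to $e^{-rZ_t-\varphi_r^*t}$, for $r\le r_0/2$, and let the time tend to infinity:
\begin{equation}\label{dyn}
\E[e^{-rZ_\tau-\varphi_r^*\tau};\tau<\infty]=e^{-rZ_0}+\E\int_0^\tau(\varphi_r(\vartheta_t)-\varphi_r^*)\,e^{-rZ_t-\varphi_r^*t}\,dt .
\end{equation}
Since $Z_\tau\le z$, we have $|e^{-rZ_\tau}-1|\le Cr(1+e^{-r_0Z_\tau})$. With \eqref{phi} and \eqref{green}, this gives
\begin{equation}\label{lap}
\E e^{-\varphi_r^*\tau}=e^{-rZ_0}+O(r),\quad\text{uniformly in the starting point.}
\end{equation}
In particular $\tau<\infty$ almost surely. The same bounds allow dominated convergence in \eqref{dyn}, and we find
\[
\lim_{r\to0}\frac{1-\E e^{-\varphi_r^*\tau}}r=H(\vartheta_0):=Z_0-\E Z_\tau+\E\int_0^\tau\mathcal LZ(\vartheta_t)\,dt=Z_0+O(1).
\]
Hence $(1-\E e^{-p\tau})/\sqrt p\to\sqrt2H/\sigma$ as $p\to0$. By Karamata's Tauberian theorem \cite[XIII.5]{Fel}, $\sqrt s\,\Prob(\tau>s)\to(H/\sigma)\sqrt{2/\pi}$.

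It remains to see that $H>0$. This is clear when $Z_0$ is large. A jump with $u^2$ close to $\Lambda(\theta)$ sends $\theta$ close to the direction of $\theta^3$, where $Z$ is at least $3Z(\theta)$. Such jumps have a rate bounded below near any given point of $U_\mu$, and paths are right continuous. So $Z$ doubles before $\tau$ with positive probability. Repeating this, it reaches any given level before $\tau$ with positive probability. The strong Markov property and Fatou's lemma now give $H>0$.

\subsection{Proof of (b)}

We must reach a given pattern from anywhere, although the process can linger near the mixtures. To do so we construct a function which is bounded below, has little drift, and fluctuates everywhere except deep inside $U_\mu$.

Fix $\mu$, and let $\alpha$ range over $e_\mu$ and the vectors $e_\mu\pm e_\nu$, $\nu\ne\mu$. Choose weights $c_\alpha>0$ with sum $1$ and $c_{e_\mu}=1-1/(2M)$. For a large integer $n$, put
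\[
\Omega_n=\log\sum_\nu e^{L_\nu/n}-\frac1n\sum_\alpha c_\alpha L_\alpha,\qquad p_\nu=\frac{e^{L_\nu/n}}{\sum_{\nu'}e^{L_{\nu'}/n}} .
\]
These depend only on the direction. Since $L_\alpha\le\max_\nu L_\nu+\log2$, we have $\Omega_n\ge-(\log2)/n$. By Hoeffding's lemma, the jump $\Delta_n$ of $\Omega_n$ satisfies
\begin{equation}\label{hoef}
|\Delta_n|\le\frac{2\bar\jmath}n,\qquad0\le\Delta_n-\frac Yn\le\frac{\bar\jmath^{\,2}}{2n^2},\qquad\text{where now }Y=\sum_\nu p_\nu\ell_\nu-\sum_\alpha c_\alpha\ell_\alpha .
\end{equation}

We claim that $\int Y^2du\ge c_2>0$ on $\{Z<n\}$, with $c_2$ independent of $n$. On this set
\[
\sum_{\nu\ne\mu}|\theta_\nu|^{1/n}\ge\Big(\sum_{\nu\ne\mu}|\theta_\nu|\Big)^{1/n}\ge e^{-1}|\theta_\mu|^{1/n},
\]
so $p_\mu\le\frac34$. Also $p_\nu\ge1/M$ for some $\nu$ that maximizes $|\theta_\nu|$. The pairs $(\theta,p)$ of a direction and a probability vector with these two properties form a compact set. On it $\int Y^2$ is continuous, by \eqref{int}. By the independence property, it suffices to check that the signed measure $\varpi=\sum_\nu p_\nu\delta_{\theta_\nu^2}-\sum_\alpha c_\alpha\delta_{d_\alpha}$ is never zero on that set. There are three cases.
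\begin{enumerate}
\item If $\theta=\pm e_\mu$, then all $d_\alpha=1$, and $\varpi$ has mass $1-p_\mu>0$ at $0$.
\item If $\theta_\mu=0$, then $d_{e_\mu}=0$, and $\varpi$ has mass at least $\frac1M-\frac1{2M}$ at $\max_\nu\theta_\nu^2$.
\item Otherwise, let $\nu\ne\mu$ maximize $|\theta_\nu|$ among the other indices. One of the $d_\alpha$ equals $\theta_\mu^2+|\theta_\mu\theta_\nu|+\theta_\nu^2$. This exceeds the square of every coordinate, so $\varpi$ has negative mass there.
\end{enumerate}
The claim follows.

Let $W=e^{-\kappa\Omega_n}$. Use $e^x\ge1+x+x^2/2+x^3/6$ together with \eqref{int}, \eqref{mom} and \eqref{hoef}. On $\{Z<n\}$ we get
\[
\frac{\mathcal LW}W\ge\frac{\frac12c_2\kappa^2-C\kappa}{n^2}-\frac{C\kappa^3}{n^3}\ge\frac1{n^2}
\]
for a fixed large $\kappa$ and all large $n$. Moreover $W\le2$ everywhere. Let $\tau_n$ be the first time that $Z\ge n$. Then $e^{-s/n^2}W(\vartheta_s)$, stopped at $\tau_n$, is a bounded submartingale, so $W(\vartheta_0)\le2\,\E e^{-\tau_n/n^2}$. For every generic $\vartheta_0$ we have $W(\vartheta_0)\to M^{-\kappa}$ as $n\to\infty$. Hence there are constants $B_1$ and $c_3>0$, independent of $\vartheta_0$, such that
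\begin{equation}\label{reach}
\liminf_{n\to\infty}\Prob(\tau_n\le B_1n^2)\ge c_3 .
\end{equation}

Next take any sequence of generic starting points with $Z_0/n\to\zeta\in[1,\infty]$. Use \eqref{lap} with $r$ an arbitrary positive multiple of $1/n$. It shows that $\tau/n^2$ converges in law to $\zeta^2/(\sigma\mathcal N)^2$, where $\mathcal N$ is standard normal. So for every $B_2$ there is $c_4>0$ such that $\Prob(\tau>B_2n^2)\ge c_4$ whenever $Z_0\ge n$ and $n$ is large.

Combine this with \eqref{reach}. With probability at least $c_3c_4$, there are infinitely many $n$ for which the process enters $U_\mu$ by time $B_1n^2$ and then stays for a time $B_2n^2$. So the event
\[
E=\Big\{\limsup_{s\to\infty}\frac1s\int_0^s\one\{\vartheta_t\in U_\mu\}\,dt\ge\frac{B_2}{B_1+B_2}\Big\}
\]
has probability at least $c_3c_4$ from every generic starting point. It is invariant under time shifts. Its conditional probability given the path up to time $s$ is therefore at least $c_3c_4$, and L\'evy's zero--one law gives $\Prob(E)=1$. Let $B_2\to\infty$. \qed

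\section{The threshold at low temperature}

We prove Theorem \ref{T3}. Part (a) uses the snap--back repeller idea of Marotto \cite{Mar}. Put $r=(1-\Phi)^{-1/2}<1$, so that $\rho_0=r/(1+r)$. Each axis $\R e_\mu$ is invariant under \eqref{map}, which acts on it by
\[
\phi(m)=(1-\rho)m+\rho\tanh h(m),\qquad h(m)=\beta m(1-m^2/r^2).
\]
The Jacobian of \eqref{map} at $me_\mu$ is diagonal. Its entries are $\phi'(m)$ and, in all the other directions, $\phi_\perp(m)=1-\rho+\rho\,h\sech^2(h)/m$. Note that $\phi_\perp>0$ on $(0,r]$.

(a) As $\beta\to\infty$, $\phi(r+v/\beta)\to(1-\rho)r-\rho\tanh2v$ in $C^1$ for bounded $v$. When $\rho>\rho_0$, the range of this limit is an open interval containing $[0,r]$. So there is an interval $I\ni r$, of length $O(1/\beta)$, with $\phi'<-2$ on $I$ and $\phi(I)\supset[0,r]\cup I$. It contains $m_*$ and a zero $m_0>r$ of $\phi$. The successive preimages of $m_0$ in $I$ converge to $m_*$. They lie below $r$, because $\phi(r)=(1-\rho)r<\min I$. At $m_0$ we have $h<0$, hence $h\sech^2h>\tanh h$ and $\phi_\perp(m_0)>\phi(m_0)/m_0=0$.

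Fix $r'\in(r/\sqrt3,r)$ with $(1-\rho)r'+\rho>r$. For large $\beta$ we have $\phi(r')>r$, and $\phi(m)>m$ and $\phi'(m)>0$ on $(0,r']$. The last inequality holds because $h'\ge0$ up to $r/\sqrt3$, while $h'\sech^2h\to0$ uniformly on $[r/\sqrt3,r']$. Every point of $(0,r]$ thus has preimages on this branch that tend to $0$.

We have found points of each axis, arbitrarily near the origin, whose orbits stay as long and as close to $m_*e_\mu$ as we wish and then land on the origin. All the Jacobians along the way are invertible. The Jacobian at the origin is $a>1$ times the identity, so a local inverse contracts a closed ball $\mathcal B$ to the origin. By the inverse function theorem, for each $k$ some iterate of \eqref{map} has a continuous inverse branch $\psi_k:\mathcal B\to\mathcal B$ along which all orbits make the $k$th prescribed visit. The nested compact sets $\psi_1\circ\dots\circ\psi_k(\mathcal B)$ have a common point, and its orbit is as required.

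(b) Choose $0<\eta<(1-\rho)r-\rho$. We have $\phi(m)>m$ on $(0,m_*)$, $\phi\ge(1-\rho)m_*$ on $[m_*,r]$, and $\phi>(1-\rho)r-\rho$ on $[r,1]$. Since $m_*\to r$, it follows that $\phi([\eta,1])\subset(\eta,1)$ for large $\beta$. On $[\eta,1]$ the quantity $|h|\sech^2h$ tends to zero uniformly away from $r$, and its supremum over all real $h$ is less than $\frac12\le r$. Hence $\max_{[\eta,1]}|\phi_\perp|<1$ for large $\beta$. A thin cylinder around $[\eta,1]e_\mu$ is then mapped into itself, and $Z_\mu>0$ on it. \qed

\section{Discussion}

In the limit studied here, the itinerancy observed in \cite{MTC} needs neither finite--size noise nor correlations among the patterns. It does use both features of the model. The reversed connections make the updated nodes oppose the current pattern, while the silent nodes retain it. When the two contributions nearly cancel, the small cubic term in the response decides the next direction. This is why $\eps$ contains the factor $(1-\rho_*)^3$.

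The power law comes from the first identity in \eqref{int}. For $A<0$ the same integral equals $2\pi\sqrt{-A}$. The transverse growth rate of the limit process at a pattern is therefore
\[
2\pi\Big(\sqrt{(-\lambda-b)_+}-\sqrt{(-\lambda-b-1)_+}\Big).
\]
It is positive for $\lambda<-b$, and it stays equal to zero for all $\lambda\ge-b$, whereas at an ordinary onset of on--off intermittency the rate crosses zero at one point. One must still bring $\rho$ close to $\rho_*$, but no further tuning is needed once $\lambda\ge-b/M$. Some lower bound on $\lambda$ is necessary. For $\lambda<-b-\frac32$ all the factors in \eqref{root} are positive, and the limit process never changes the ranking of the overlaps.

Several questions remain open. The statements for typical orbits take $\Phi\to-\infty$ before the long--time limit, and the overlaps are then of order $|\Phi|^{-1/2}$. We have not shown that typical orbits wander forever at a fixed $\Phi$. The exponent $1.4$ of \cite{dFTM} was measured at moderate $\Phi$ and for a different observable, so its closeness to $3/2$ is only suggestive. We have not treated power spectra, correlated patterns, or a number of patterns that grows with $N$.

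\end{document}
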